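# How Often Must Core Items Change in Data Streams with Probabilistic Decays?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Probabilistic decay was proposed as a gentler way to forget data than a sliding window. This paper asks whether it also yields more stable summaries. We consider monotone submodular utilities and one arrival per step. Stability is measured by *recourse*, the number of items inserted per step into a summary of at most $k$ items. On insertion-only and sliding-window streams, constant recourse suffices for expected approximation ratio $2/3-\epsilon$. Under exponential decay with the worst common rate, every fixed ratio below $2/3$ requires recourse $\Theta(\log k)$. For all ratios $\rho$ below an absolute constant, we determine the optimal recourse up to constant factors, for both common and item-specific rates. For the worst common rate it is $\Theta(1+\rho^2\log k/\log(1/\rho))$. The lower bounds hold for coverage functions, even when the whole stream is known in advance. The matching algorithms are online and randomized, with no restriction on time or memory.**

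## I. Introduction

A summary of a data stream is often shown to people or used to train a model, and each replacement in it has a cost. It is therefore desirable that a summary change slowly.

Zhao et al. [1] introduced *core items tracking* (CIT) over *probabilistic-decaying streams*. Each item participates in the analysis with a probability that falls with its age, and the goal is to maintain $k$ items of large expected utility. One of their motivations is that sliding windows discard data abruptly and can give unstable solutions. Their theorems concern utility, time and space, and do not address stability.

We ask **how many core items must be replaced per step** to maintain approximation ratio $\rho$. The difficulty is that a window changes the status of two items per step, whereas decay changes the probability of every item. This turns out to make gradual forgetting less stable than abrupt forgetting. Table I gives the answer for exponential decay, the case treated in [1].

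**Table I.** Optimal recourse up to absolute constant factors, for one arrival per step, $k\ge2$ and $0<\rho\le1/936$. Single items have utility in $[1,\Delta]$.

| decay rates | amortized | worst-case |
|---|---|---|
| common (worst rate) | $1+\dfrac{\rho^2\ln k}{\ln(1/\rho)}$ | the same |
| item-specific | $1+\dfrac{\rho^2\ln k}{\sqrt{\ln(1/\rho)}}$ | $1+\min\Big\{\rho k,\ \dfrac{\rho^2\ln k}{\sqrt{\ln(1/\rho)}}+\rho^3\ln\Delta\Big\}$ |

Our contributions are as follows.

- We prove the lower bounds of Table I for all $\rho\le2/3$. In particular, at the worst common rate, constant recourse limits the ratio to $O(\sqrt{\log\log k/\log k})$. (Section III)
- We design an algorithm, SCIT, that matches them for $\rho\le1/936$. For a common rate $\lambda$, a constant ratio with constant recourse is possible if $\lambda k=O(1)$ or $\lambda k=\Omega(\log k)$. It is impossible if $1\ll\lambda k\ll\log k$. (Section IV)
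- We design SCIT+, which has ratio $2/3-\epsilon$. Its recourse is $O_\epsilon(1)$ on sliding windows and $O_\epsilon(\log(k\Delta))$ for every common decaying function. So when $\Delta\le k^{O(1)}$, no common decaying function is less stable than the worst exponential one by more than a factor depending on $\epsilon$. (Section V)

A remark in [1] limits $k$ to the expected number of participating items. For a common rate this means $\lambda k=O(1)$, which is a stable range. For item-specific rates, our lower bounds hold even under that limit.

## II. Preliminaries

### A. Notations

**Data Stream.** One item arrives at each step $t=1,2,\dots$, and $\mathcal D_t$ is the set of items seen by step $t$. An item $e$ arriving at $t_e$ is *active* at step $t$ independently with probability $p(e,t)=h_e(t-t_e)$. The decaying function $h_e$ is non-increasing, satisfies $h_e(0)=1$, and is revealed on arrival. Unless stated otherwise, $h_e(x)=\exp(-\lambda_ex)$ for a *rate* $\lambda_e\ge0$.

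**Utility Function.** The function $f$ is normalized, monotone and submodular, and $f(e)\triangleq f(\{e\})\in[1,\Delta]$. Let $F(S;q)$ be the expected utility of the active part of $S$ when each $e$ is active with probability $q_e$. Write $F_t(S)=F(S;p(\cdot,t))$, which is again monotone and submodular.

For a budget $k\ge2$, let $\mathrm{OPT}_t(X)$ be the maximum of $F_t(S)$ over $S\subseteq X$ with $|S|\le k$. Put $\mathrm{OPT}_t=\mathrm{OPT}_t(\mathcal D_t)$. The newest item shows that $\mathrm{OPT}_t\ge1$.

### B. Stable Core Items Tracking

**Problem 1.** *For a stream fixed in advance, maintain sets $S_t\subseteq\mathcal D_t$ with $|S_t|\le k$ and $\mathbb E[F_t(S_t)]\ge\rho\,\mathrm{OPT}_t$ for every $t$. The expectation is over the algorithm's randomness.*

Step $t$ makes $|S_t\setminus S_{t-1}|$ insertions, where $S_0=\emptyset$. The *worst-case recourse* is at most $c$ if no step of any execution makes more than $c$ insertions. The *amortized recourse* is at most $c$ if every execution makes at most $cT$ insertions in its first $T$ steps, for every $T$. The first step forces $c\ge1$ in both cases.

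Our algorithms evaluate $f$ only on items that have arrived. Those whose bounds involve $\Delta$ are given $\Delta$.

### C. Basic Properties

**Lemma 1.**

*(a) Order $S$, and let $c_e(q)$ be the expected marginal gain of $e$ over its active predecessors. Then $F(S;q)=\sum_e q_ec_e(q)\le\sum_e q_ef(e)$. If $q'\le q$, then $F(S;q')\ge\sum_e q'_ec_e(q)$.*

*(b) Let $g$ be nonnegative, monotone and submodular. If a random $Z\subseteq S$ contains each item with probability at least $\theta$, then $\mathbb E\,g(Z)\ge\theta g(S)$.*

*(c) If $Z$ is a uniformly random subset of $S$ of size $\lceil|S|/m\rceil$, then $\mathbb E\,F(Z;q)\ge F(S;q/m)$.*

*(d) If $|S|\le k$ and all $q_e\le1/k$, then $F(S;q)\ge\frac13\sum_e q_ef(e)$.*

*Proof.* For (a) and (b), write the value as a sum of marginal gains in a fixed order. Removing predecessors can only increase each gain.

For (c), the expected value of a random $j$-subset is concave and non-decreasing in $j$. Apply Jensen's inequality with $j$ binomial with parameters $|S|$ and $1/m$.

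For (d), item $e$ is the only active item with probability at least $q_e(1-1/k)^{k-1}\ge q_e/3$. ∎

By (b), outputting $\lceil\rho k\rceil$ random items of an optimal set at every step gives ratio $\rho$ with recourse $\lceil\rho k\rceil$. We call this algorithm RECOMPUTE.

## III. Lower Bounds

### A. Basic Idea

Suppose a group of $k$ items covers a topic redundantly. While their probabilities are high, a few of them suffice. Later all $k$ are needed, and later still the topic fades. Different topics can pass through the middle stage at different times, so old groups can take turns being optimal although nothing useful arrives.

Throughout this section $\rho\le2/3$, and $m$ is the least power of two with $m\ge22/\rho$. Thus $m<44/\rho$. Each instance begins with disjoint groups $G_0,\dots,G_{m-1}$ of $k$ items each, which arrive in the first $mk$ steps. All later items are *fillers*.

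**Lemma 2.** *Suppose steps $t_0<\dots<t_{m-1}$ satisfy, for all $i$ and all $|S|\le k$,*

$$\frac{F_{t_i}(S)}{\mathrm{OPT}_{t_i}}\le\frac{10}{m}+\frac2k\sum_{j=0}^{m-1}\exp\!\big(-(i-j)^2/2\big)\,|S\cap G_j|.\tag{1}$$

*Then every algorithm with ratio $\rho$ makes at least $k$ insertions in $(t_0,t_{m-1}]$ in expectation.*

*Proof.* Let $U=\bigcup_iS_{t_i}$. Sum (1) over $i$ and use $\sum_{d\in\mathbb Z}\exp(-d^2/2)<3$. This gives $22\le\rho m\le10+6\,\mathbb E|U|/k$, so $\mathbb E|U|\ge2k$. At most $k$ members of $U$ were present at $t_0$. ∎

### B. The Dependence on the Budget

**Theorem 1.** *Let $0<\rho\le2/3$. The following bounds on amortized recourse hold for weighted coverage functions with $\Delta=1$, even for randomized algorithms that know the whole stream.*

*(a) For each common rate $\lambda\le\rho\ln k/(352k)$, it is $\Omega\big(1+\rho\lambda k/\ln(1/\rho)\big)$.*

*(b) For item-specific rates, it is $\Omega\big(1+\rho^2\ln k/\sqrt{\ln(1/\rho)}\big)$.*

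*Proof.* We may assume $\ln k\ge144m^2$, and $\lambda>0$ in (a), since otherwise the claimed bound is $O(1)$. Put

$$\ell=\lceil\ln m\rceil,\qquad N=\lfloor\ln k/(144\ell)\rfloor\ge m .$$

**Rates.** In (a), let $n=1$ and $u=\lceil2/\lambda\rceil$.

In (b), let $n$ be the largest power of two with $n^2\le\ell$, and let $u=\lceil16mk/\ln k\rceil$. Give $G_g$ the rate $(2-j/n)/u$, where $j=g\bmod n$.

In both cases $n$ divides $m$, we have $u\ge16mk/\ln k$, and all group rates lie in $[1/u,4/u]$.

**Tests.** There are $N$ rounds of $n$ tests. For $0\le b<N$ and $0\le j<n$, test $i=bn+j$ belongs to round $b$ and uses the group $G(i)=G_{i\bmod m}$. Its time and weight are

$$t_i=mk+u(9\ell b+nj),\qquad v_i=\exp(-4\ell b-2nj+j^2/2).$$

Since $n^2\le\ell$,

$$\exp(-4\ell b-2\ell)\le v_i\le\exp(-4\ell b).\tag{2}$$

In particular, $k^{-1/36}\le v_i\le1$. All tests occur by step $mk+9\ell Nu\le u\ln k/8$. Hence every group item has probability at least $k^{-1/2}$ at every test.

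**Utility.** For each test $i$, create a separate *topic*, which is a probability space scaled to total weight $v_i$. The items $e\in G(i)$ cover mutually independent events in it, of probability $1/(k\,p(e,t_i))\le k^{-1/2}$.

Let $\lambda(i)$ be the rate of $G(i)$, and let $x=|S\cap G(i)|$. At a step $t\ge mk$, the expected weight that $S$ covers in topic $i$ is

$$v_i\Big(1-\big(1-\tfrac1k\exp(-\lambda(i)(t-t_i))\big)^{x}\Big)\le v_i\min\Big\{1,\ \tfrac xk\exp(-\lambda(i)(t-t_i))\Big\}.\tag{3}$$

Taking $S=G(i)$ shows that $\mathrm{OPT}_{t_i}\ge v_i/2$.

There are at most $\ln k$ topics, so each item covers weight at most $\mu=k^{-1/2}\ln k$ so far. Add one shared interval $[0,\mu]$. Each item covers the initial segment that brings its total to exactly $\mu$, and fillers cover the whole interval. All single items now have equal utility, so $\Delta=1$ after scaling. Our assumption on $k$ gives $\mu\le v_i/m$ for all $i$.

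**Value at a test.** Fix $i=bn+j$ and $|S|\le k$. Using (2) and (3), we bound the contribution of a topic $i'$ at step $t_i$.

- If $i'$ is $d\ge1$ rounds later, it contributes at most $v_{i'}\le v_i\exp(2\ell-4\ell d)\le v_im^{-2d}$.
- If $i'$ is $d\ge1$ rounds earlier, then $\lambda(i')(t_i-t_{i'})\ge9\ell d-\ell$. It contributes at most $v_i\exp(3\ell-5\ell d)\le v_im^{-2d}$.
- If $i'=bn+j'$ is in the same round, then
$$v_{i'}\exp\!\big(-\lambda(i')(t_i-t_{i'})\big)=v_i\exp\!\big(-(j-j')^2/2\big).$$
This is trivial for $n=1$. In (b), it follows from $\lambda(i')(t_i-t_{i'})=(2n-j')(j-j')$.

The other rounds contribute at most $2nv_i\sum_{d\ge1}m^{-2d}\le4v_i/m$ in total. The shared interval contributes at most $v_i/m$.

Split the tests into consecutive batches of $m$. A batch consists of whole rounds and uses each group once. Dividing the bounds above by $\mathrm{OPT}_{t_i}\ge v_i/2$ gives (1) for every complete batch.

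By Lemma 2, the algorithm makes at least $\lfloor Nn/m\rfloor k$ expected insertions within $u\ln k/8$ steps. Its amortized recourse is therefore $\Omega(nk/(m\ell u))$. Substituting $n$ and $u$ gives (a) and (b). ∎

### C. The Dependence on the Range of Utilities

**Theorem 2.** *For item-specific rates and $0<\rho\le2/3$, the worst-case recourse is $\Omega(1+\min\{\rho k,\rho^3\ln\Delta\})$. This holds for weighted coverage functions, even if the stream is known.*

*Proof.* Assume $k\ge m$ and $\ln\Delta\ge3m^3$, since otherwise the bound is $O(1)$. Let $w=\lceil3m^2k/\ln\Delta\rceil\le k$. For $0\le j<m$, put $t_j=mk+jw$ and $y_j=(m-j)^2/2$.

Give $G_j$ the rate $(m-j)/w$. Each $e\in G_j$ covers its own element, whose weight is chosen so that $p(e,t_j)f(e)=\exp(y_j)$. Fillers cover one shared element of weight 1. For group items,

$$0\le\ln f(e)\le m^2/2+(m/w)(mk+mw)\le3m^2k/w\le\ln\Delta .$$

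At step $t_i$, an item of $G_j$ contributes

$$\exp\big(y_j-(m-j)(i-j)\big)=\exp\big(y_i-(i-j)^2/2\big).$$

Also $\mathrm{OPT}_{t_i}\ge k\exp(y_i)\ge m$, so (1) holds. Lemma 2 forces $k$ insertions in fewer than $mw$ steps, and

$$\frac{k}{mw}\ge\frac12\min\Big\{\frac km,\ \frac{\ln\Delta}{3m^3}\Big\}.\qquad∎$$

**Remark.** Theorems 1 and 2 give all lower bounds in Table I. In the item-specific instances, we may prepend $k$ fillers of rate zero. Then $\sum_ep(e,t)\ge k$ at every test, and the bounds change only by constant factors.

## IV. A Basic Stable Algorithm

We now match these bounds. In this section $m$ is an integer with $2\le m\le k$, and the target ratio is $\Omega(1/m)$.

### A. Covering a Window of Future Steps

A $1/m$ sample of a good set loses a factor $m$, but it has less redundancy than the full set. This gives a lower bound on its value that is linear in the probabilities. The problem then becomes one of approximating an upper envelope of lines.

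**Lemma 3.** *Let $I$ be a window of $W$ consecutive steps. Let $X$ be a set of items that arrive by its first step, with rates in $[\alpha,\beta]$. Assume that either*

*(i) $\beta(W-1)\le\ln m$, or*

*(ii) $p(e,t)\le1/k$ for all $e\in X$ and $t\in I$.*

*Then, from $X$ alone, one can construct a random $Z\subseteq X$ such that*

$$|Z|\le\Big(1+\sqrt{(\beta-\alpha)(W-1)}\Big)\Big\lceil\frac km\Big\rceil,\qquad \mathbb E\,F_t(Z)\ge\frac{\mathrm{OPT}_t(X)}{9m}\quad\text{for all }t\in I.$$

*Proof.* Assume $X\ne\emptyset$. For $s\in I$, let $O_s$ attain $\mathrm{OPT}_s(X)$. Let $Z_s$ be a uniformly random subset of $O_s$ of size $\lceil|O_s|/m\rceil$. Define

$$g_s(t)=\sum_{e\in O_s}c_e\,p(e,t).$$

In case (i), $c_e$ is the coefficient from Lemma 1(a) for $O_s$ at step $s$. In case (ii), $c_e=f(e)$. In both cases $g_s(s)\ge\mathrm{OPT}_s(X)$, and

$$\mathbb E\,F_t(Z_s)\ge g_s(t)/(3m)\qquad\text{for all }t\in I.\tag{4}$$

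In case (i), we have $p(e,t)/m\le p(e,s)$, so (4) follows from Lemma 1(c) and (a). In case (ii), it follows from Lemma 1(b) and (d).

As a function of real $t$, $g_s$ is a nonnegative combination of exponentials, so $\ln g_s$ is convex. Let $L_s$ be its tangent at $s$. Then $L_s\le\ln g_s$, and the slope of $L_s$ lies in $[-\beta,-\alpha]$.

For $t\in I$, let $M_t$ be one of these lines that is highest at $t$, and let $\sigma_t$ be its slope. Then $M_t(t)\ge\ln\mathrm{OPT}_t(X)$. For $r<t$, the inequality $M_t(r)\le M_r(r)$ gives

$$0\le M_t(t)-M_r(t)\le(\sigma_t-\sigma_r)(t-r).\tag{5}$$

In particular, the slopes are non-decreasing.

Mark the first step of $I$ and scan forward. Mark $t$ whenever $(\sigma_t-\sigma_r)(t-r)>1$, where $r$ is the last marked step. If $r_0<\dots<r_J$ are the marked steps, the Cauchy–Schwarz inequality gives

$$J\le\sum_{i=1}^{J}\sqrt{(\sigma_{r_i}-\sigma_{r_{i-1}})(r_i-r_{i-1})}\le\sqrt{(\beta-\alpha)(W-1)}.$$

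For each marked $r$, take the sample $Z_s$ with $L_s=M_r$, and let $Z$ be the union of these samples. By (5), at every $t\in I$ some marked line is at least $\ln\mathrm{OPT}_t(X)-1$. Now (4) gives the claim. ∎

### B. The SCIT Algorithm

Put $a=mk$, $\lambda_0=\ln k/a$ and $\lambda_1=\ln(k\Delta)/a$. An item is *slow* if its rate is at most $\lambda_0$, and *fast* otherwise. A fast item of age at least $a$ has probability at most $1/k$.

The subroutine PREFETCH takes a class of items and a length $W\le a$, and cuts time into windows $[s,s+W)$. For each window, it applies Lemma 3 to the items of the class that arrived by step $s-a$. It inserts the resulting set evenly during the preceding $W$ steps and drops it when the window ends. It therefore holds at most two such sets. At any step, the set used in Lemma 3 contains every item of the class whose age is at least $2a$.

**Alg. 1: SCIT.** Hold the union of three components.

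1. **Recent items.** Choose a random residue modulo $m$ once. Hold the newest item, and all items of age below $2a$ whose arrival time has that residue.
2. **Slow items.** Run PREFETCH with $W=\lceil\min\{a,(\ln m)/\beta\}\rceil$. For item-specific rates, take $[\alpha,\beta]=[0,\lambda_0]$. For a common rate $\lambda\le\lambda_0$, take $\alpha=\beta=\lambda$. If $\beta=0$, take $W=a$.
3. **Fast items.** Use one of two variants.
   - *Buckets.* Assign each fast item to one of $k$ buckets uniformly at random. From each bucket, hold the item of age at least $a$ that maximizes $p(e,t)f(e)$, breaking ties by arrival time.
   - *Windows.* Run PREFETCH on the items with rates in $(\lambda_0,\lambda_1]$, with $W=\lceil\min\{a,m^2/\lambda_1\}\rceil$.

Keep the union in 13 bins of capacity $k$, leaving each item in its bin until it is dropped. Always output the same bin, chosen uniformly at random at the start.

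### C. Theoretical Analysis

**Theorem 3.** *For $0<\rho\le1/936$, ratio $\rho$ is achievable online with the recourse in Table I. For a common rate $\lambda$, the worst-case recourse is $O(1+\rho\lambda k/\ln(1/\rho))$, and it is $O(1)$ if $\lambda k>936\rho\ln k$.*

*Proof.* Let $m=\lfloor1/(468\rho)\rfloor$, so that $m\ge2$ and $m\ge1/(936\rho)$. If $m>k$, RECOMPUTE has recourse 1. Otherwise run SCIT. Lemma 3 applies to component 2 by condition (i), and to the window variant of component 3 by condition (ii).

**Size.** The components hold at most $3k$, $4k$ and $6k$ items, because $\lceil k/m\rceil\le2k/m$ and $1+\sqrt{\ln m}\le m$. So the bins suffice.

**Ratio.** Fix $t$, and let $H$ be the union of the components. Split an optimal set into four parts. The first consists of the items of age below $2a$. The other three consist of the remaining items with rates in $[0,\lambda_0]$, $(\lambda_0,\lambda_1]$ and $(\lambda_1,\infty)$. We claim that $\mathbb E\,F_t(H)\ge F_t(P)/(9m)$ for each part $P$.

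- For the first part, apply Lemma 1(b).
- For the second, apply Lemma 3.
- For the third, the window variant is covered by Lemma 3. In the bucket variant, each item of $P$ shares its bucket with no other item of $P$ with probability at least $1/3$. So the held items have expected total $p(e,t)f(e)$ at least $F_t(P)/3$, and Lemma 1(d) applies.
- In the fourth part, every item has $p(e,t)f(e)\le1/k$. Thus $F_t(P)\le1$, and the newest item suffices.

Subadditivity gives $\mathbb E\,F_t(H)\ge\mathrm{OPT}_t/(36m)$. By Lemma 1(b), the random bin has ratio at least $1/(468m)\ge\rho$.

**Recourse.** Component 1 makes one insertion per step.

Component 2 inserts $O(k\sqrt{\ln m}/m)$ items per window for item-specific rates, and $O(k/m)$ for a common rate. Its worst-case recourse is, respectively,

$$O\Big(1+\frac{\ln k}{m^2\sqrt{\ln m}}\Big)\qquad\text{and}\qquad O\Big(1+\frac{\lambda k}{m\ln m}\Big).$$

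For a common rate it is empty when $\lambda>\lambda_0$. This gives the bound $O(1+\ln k/(m^2\ln m))$ over all common rates.

In the bucket variant, $\ln(p(e,t)f(e))$ is linear in $t$, so two items change order at most once. The successive items held from one bucket therefore contain no subsequence $x,y,x,y$ with $x\ne y$. A sequence on $n$ symbols with this property and no equal neighbors has length at most $2n-1$ [9]. Hence the amortized recourse is at most 2.

For a common rate the order never changes. An insertion then occurs only when an item reaches age $a$, which happens at most once per step.

The window variant inserts at most $3k$ items per window. Its worst-case recourse is

$$O(1+k\lambda_1/m^2)=O\big(1+\ln(k\Delta)/m^3\big).$$

The term $\ln k/m^3$ is absorbed by the bound for component 2.

Buckets give both common-rate entries and the amortized item-specific entry of Table I. The better of the window variant and RECOMPUTE gives the last entry. ∎

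**Remark.** Together with Theorem 1(a), this describes the dependence on a common rate. The optimal recourse grows linearly in $\lambda k$ until $\lambda k$ has order $\rho\ln k$, and beyond that order it is constant. At that point old items are so rarely active together that their utility is nearly additive.

## V. An Algorithm with a Higher Ratio

### A. Basic Idea

SCIT+ keeps all items whose probabilities are changing quickly. From the steady items it chooses a set that remains good whatever is added to it. The next lemma and the use of randomly timed transitions are due to Dütting et al. [3]. We include a proof in the form we need.

**Lemma 4** ([3]). *Let $\phi$ be normalized, monotone and submodular on a finite set $X$, and let $\kappa$ be a budget. There is a random $A\subseteq X$ with $|A|\le\kappa$, whose law depends only on $\phi$ and $\kappa$, such that*

$$\mathbb E\,g(A)\ge\tfrac23\max_{|O|\le\kappa}g(O)$$

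*for every monotone submodular $g\ge\phi$ with $g-\phi$ non-increasing.*

*Proof.* By compactness and the minimax theorem, it suffices to respond to a finitely supported distribution of pairs $(g,O)$. Draw $A$ and $A'$ from the law of $O$, independently of each other and of $(g,O)$. We have

$$g(O)\le g(\emptyset)+\phi(O),\qquad g(O)\le g(A)+\phi(A\cup O)-\phi(A).$$

Add these and take expectations to obtain

$$2\,\mathbb E\,g(O)\le\mathbb E\big[g(A)+g(\emptyset)+\phi(A\cup A')\big].$$

Finally, $g(\emptyset)+\phi(A\cup A')\le g(\emptyset)+g(A\cup A')\le g(A)+g(A')$. So the right side is at most $3\,\mathbb E\,g(A)$. ∎

### B. The SCIT+ Algorithm

Let $0<\epsilon\le1/4$, and let $B\ge1/\epsilon$ be an integer. The algorithm uses deterministic sets $Y_t\subseteq\mathcal D_t$ with $|Y_t|\le2\epsilon k$. For each block $[s,s+B)$, it also uses a set $X_s\subseteq\mathcal D_s$, which is empty if $s\le0$. These sets must satisfy two conditions for every $t$ in the block.

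- **(C1)** Every $e\in X_s$ has $p(e,t)\ge(1-\epsilon)p(e,s)$.
- **(C2)** Every $e\in\mathcal D_t\setminus(X_s\cup Y_t)$ has $p(e,t)f(e)\le\epsilon/k$.

**Alg. 2: SCIT+.** Cut time into blocks of length $B$ with a uniformly random offset, and always hold $Y_t$. At the start $s$ of a block, drop the previous block's set. Draw $A_s$ by applying Lemma 4 to $F_s$ on $X_s$, with $\kappa=k-\lfloor2\epsilon k\rfloor$. Insert $A_s$ evenly during the first $\lceil\epsilon B\rceil$ steps of the block.

**Lemma 5.** *SCIT+ has ratio $2/3-O(\epsilon)$. Apart from changes to $Y_t$, it makes at most $\lceil k/(\epsilon B)\rceil$ insertions per step.*

*Proof.* The bound on insertions is immediate. A fixed step $t$ falls among the first $\lceil\epsilon B\rceil$ steps of its block with probability at most $2\epsilon$. Condition on an offset for which it does not.

Let $\tilde F$ be the expected utility that uses $p(e,s)$ on $X_s$ and $p(e,t)$ elsewhere. By (C1) and Lemma 1(a), $(1-\epsilon)\tilde F\le F_t\le\tilde F$. The function $g(A)=\tilde F(A\cup(Y_t\setminus X_s))$ on subsets of $X_s$ meets the hypotheses of Lemma 4.

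Let $O$ be optimal at step $t$. By (C2),

$$g(O\cap X_s)\ge\mathrm{OPT}_t-\epsilon\ge(1-\epsilon)\mathrm{OPT}_t .$$

By Lemma 1(b), some subset of size at most $\kappa$ retains a fraction $1-2\epsilon$ of this value. Hence

$$\mathbb E\,F_t(A_s\cup Y_t)\ge\tfrac23(1-\epsilon)^2(1-2\epsilon)\,\mathrm{OPT}_t.\qquad∎$$

### C. Theoretical Analysis

For a common decaying function $h$, define the *level* of age $x$ as $\lfloor\epsilon^{-1}\ln(1/h(x))\rfloor$ if $h(x)>\epsilon/(k\Delta)$, and as $\infty$ otherwise. Let $\Lambda$ be the number of distinct levels.

**Theorem 4.** *Ratio $2/3-O(\epsilon)$ is achievable online with the following worst-case recourse.*

*(a) For any common decaying function, $O(\Lambda/\epsilon^2)$. This is $O(\epsilon^{-2})$ for insertion-only and sliding-window streams, and it is always $O(\epsilon^{-3}\ln(k\Delta/\epsilon))$.*

*(b) For item-specific exponential decay, $O(\epsilon^{-3}\ln(k\Delta/\epsilon))$.*

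*(c) For a common exponential rate $\lambda$, $O\big(\epsilon^{-2}(1+\min\{\lambda k,\ \epsilon^{-1}\ln(k/\epsilon)\})\big)$.*

*Proof.* If $\epsilon k<1$, or if the value of $B$ below is less than $1/\epsilon$, then $k$ is within the claimed bound. In that case we output an optimal set at every step. Otherwise we proceed as follows.

(a) Call an age a *boundary* if it is the first age of its level. Put $B=\lfloor\epsilon k/\Lambda\rfloor$. Let $Y_t$ consist of the items whose age is at distance less than $B$ from a boundary. It has at most $2\epsilon k$ items and gains at most $\Lambda$ per step.

Let $X_s$ consist of the items of $\mathcal D_s$ whose level is finite and constant throughout the block. This gives (C1). An item outside $Y_t$ arrived by step $s$ and has constant level throughout the block, which gives (C2). Apply Lemma 5. Insertion-only and sliding-window streams have $\Lambda\le2$.

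(b) Put $a=\lceil\epsilon k\rceil$, $L=\ln(k\Delta/\epsilon)$ and $B=\lfloor\epsilon a/L\rfloor\le a$. Let $Y_t$ be the last $a$ items, and let $X_s$ be the items of $\mathcal D_s$ with rate at most $L/a$. Then (C1) holds. Any other item has age at least $a$ and rate above $L/a$, which gives (C2). Apply Lemma 5.

(c) Keep $a$ and $Y_t$ as in (b), and put $L=\ln(k/\epsilon)$. If $\lambda\le L/a$, take $X_s=\mathcal D_s$ and $B=\lfloor\min\{a,\epsilon/\lambda\}\rfloor$, with $B=a$ when $\lambda=0$. Condition (C2) is vacuous, and Lemma 5 gives the bound.

If $\lambda>L/a$, every item outside $Y_t$ has probability at most $\epsilon/k$. Hold $Y_t$ together with the set $Z$ of the $k-a$ other items with largest $p(e,t)f(e)$, or all of them if there are fewer. Their order is fixed over time, so the recourse is at most 2.

Consider the disjoint events that no item of $Z$ is active, or that exactly one specified item of $Z$ is active. They give

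$$F_t(Y_t\cup Z)\ge(1-\epsilon)\Big(F_t(Y_t)+\sum_{e\in Z}p(e,t)f(e)\Big)\ge(1-\epsilon)(1-2\epsilon)\,\mathrm{OPT}_t.\qquad∎$$

**Remark.** Fix any $0<\rho<2/3$. By Theorems 1, 2 and 4, the optimal worst-case recourse is $\Theta(1)$ for sliding windows and $\Theta(\log k)$ for the worst common exponential rate. For item-specific rates it is $\Theta(\min\{k,\log(k\Delta)\})$.

## VI. Related Work

**Streaming Submodular Optimization.** Small-memory algorithms are known for insertion-only streams [10] and sliding windows [11]. Item-specific lifespans were introduced in [12], and probabilistic decays in [1]. These works bound utility, time and space rather than recourse. Our lower bounds apply to their algorithms whenever those are run on probabilistic-decaying streams.

**Consistent Submodular Maximization.** Dütting et al. [2] studied constant recourse on insertion-only streams. The closest work to ours is [3], which shows that $2/3$ is the optimal ratio there when computation is unrestricted. Fu et al. [4] identify a barrier at $2-\sqrt2$ for algorithms with polynomially many queries. The model has been extended to deletions [5] and to known futures [6]. In all of these, a step inserts or deletes one item of a fixed objective.

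Buchbinder et al. [7] allow changing objectives and compete with the total recourse of an offline solution. We instead determine how much recourse decay itself forces, even offline.

**Approximating Envelopes.** The square-root bound for approximating a convex function by tangents is classical [8], as is the sequence bound used for buckets [9]. Lemma 3 makes the former applicable to a submodular objective through sampling.

## VII. Conclusion

Exponential probabilistic decay lies between insertion-only and sliding-window streams in how it forgets, yet it can require more changes to a summary than either. With one arrival per step, we determined this cost up to constant factors for all ratios below an absolute constant. We also determined the worst-case cost for every fixed ratio below $2/3$.

Two questions remain. One is whether the same bounds can be met in small memory and polynomial time. The other is whether, for item-specific rates, amortized recourse independent of $\Delta$ is possible for all ratios below $2/3$.
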